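\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Motif}{\textnormal{\textsc{Motif}}}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}
\newcommand{\up}{\textnormal{\textsc{up}}}
\newcommand{\agg}{\textnormal{\textsc{agg}}}
\newcommand{\msg}{\textnormal{\textsc{msg}}}
\newcommand{\conto}{\rightarrow^{co}}

\title{Why Does a New Motif Add Expressive Power?\\ A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
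\maketitle

\begin{abstract}
Knowledge graph foundation models (KGFMs) handle unseen relations by describing each relation through the small patterns, or \emph{motifs}, in which it takes part. The main theorem of Huang et al.\ (2025) tells us when a motif is certain to add expressive power: if a motif set $\F$ separates all the links that $\F'$ separates, then the core of each non-trivial motif of $\F'$ is a homomorphic image of a motif of $\F$. The published proof characterizes the models by a two-stage Weisfeiler--Leman test and then builds separating graphs in two cases. We give a self-contained proof, about a page long, that needs neither the test nor the cases. It uses a one-layer model to count the matches of a motif, and it compares a core with the union of its subgraphs that lack one fact. When $\F$ is finite, the same counting argument gives a stronger conclusion.
\end{abstract}

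\section{Introduction}

A KGFM has to predict links in a knowledge graph (KG) whose relations it never met in training. Models such as \textsc{Ultra} \citep{galkin2024} do this by recording which relations occur together in a few fixed motifs and passing messages along these records. \citet{huang2025} formalized the design as the $\Motif$ framework and asked when one set of motifs can do the work of another. Their main result (Theorem~6.4 there, Theorem~\ref{thm:main} here) is that this can happen only if the core of each non-trivial motif in the second set is the image of a single motif in the first. The reason can be seen in a small case, adapted from their \textsf{ConnectHub} experiment.

\begin{example}\label{ex:star}
Let $C$ be the star with facts $a(x_1,y)$, $b(x_2,y)$, $c(x_3,y)$. Delete one fact in each of the three possible ways, and let $D$ be the node-disjoint union of the results. A motif with at most two facts matches the same tuples of relations in $C$ as in $D$, because each match leaves some fact of $C$ unused. The star itself matches all $27$ triples over $\{a,b,c\}$ in $C$. In $D$ it matches only the $21$ triples with a repeated entry. One layer of summation detects the difference. \hfill$\triangle$
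\end{example}

\paragraph{Approach.} The general proof follows the example. We first show that if $\F$ is at least as powerful as $\F'$, then two KGs with the same $\F$-matches have equally many matches of each motif in $\F'$. This is the only step that involves neural networks. We then apply it to a core and to the union of its subgraphs that lack one fact.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the theorem of \citet{huang2025} in full, without a Weisfeiler--Leman (WL) test, injective multiset encodings, a case distinction, or any external result.
\item For finite $\F$, we show that the covering motif can be obtained, up to homomorphic equivalence, by merging relations only. It follows that the original necessary condition is not sufficient.
\end{itemize}

The proofs are in the appendix. The main theorem is proved in Appendices~\ref{app:count} and~\ref{app:main}.

\section{Related work}

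\paragraph{Expressive power of KGFMs.} Graphs of relations underlie \textsc{InGram} \citep{lee2023}, \textsc{Ultra} \citep{galkin2024} and TRIX \citep{zhang2024}. The closest work to ours is \citet{huang2025}, to whom the framework and the theorem are due. Theirs is the only earlier proof that we know, and Section~\ref{sec:compare} says which of its ideas we keep. Later work gains expressive power in other ways: through closed graphlets \citep{amouzouvi2026}, finer initial features for relations \citep{zhuo2026}, or random walks \citep{kim2026}.

\paragraph{WL tests and patterns.} The usual way to analyze a message-passing architecture is to match it with a color refinement procedure. This was done for graphs by \citet{xu2019}, among others, for conditional message passing on KGs by \citet{huang2023}, and for relational hypergraphs by \citet{huang2024}. \citet{barcelo2021} combine such a test with cores to give conditions under which a new pattern strengthens a graph neural network that uses homomorphism counts.

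\paragraph{Cores, decks and views.} The arguments about cores that we use are classical \citep{chandra1977,hell1992}. The family of edge-deleted subgraphs is the \emph{edge deck} of reconstruction theory \citep{harary1964}, and the principle that a deck retains all smaller patterns goes back to \citet{kelly1957}. Our counting lemma is a statement about determinacy of queries by views, in the sense of \citet{nash2010}. The proof of Theorem~\ref{thm:finite} borrows a standard construction from that area, which rebuilds a database from its view answers.

\section{Preliminaries}

The definitions in this section and the next follow \citet{huang2025}.

\paragraph{Knowledge graphs.} A KG $G=(V,E,R)$ has finite sets $V$ of nodes and $R$ of relations. A \emph{link} is an expression $r(u,v)$ with $r\in R$ and $u,v\in V$. The set $E$ consists of some of the links, called \emph{facts}. For KGs with disjoint node sets, $G_1\sqcup G_2$ is formed by uniting their nodes, their facts and their relations. The two KGs may share relations.

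\paragraph{Homomorphisms.} A \emph{homomorphism} $h=(\pi,\phi)$ from $G=(V,E,R)$ to $G'=(V',E',R')$ consists of maps $\pi\colon V\to V'$ and $\phi\colon R\to R'$ that send each fact $r(u,v)$ to a fact $\phi(r)(\pi(u),\pi(v))$. Its image is $h(G)=(\pi(V),h(E),\phi(R))$. We call $h$ \emph{onto} if $h(G)=G'$, and an \emph{isomorphism} if in addition $\pi$ and $\phi$ are injective. We call $h$ \emph{relation-preserving} if $R\subseteq R'$ and $\phi(R)=R$.

\paragraph{Motifs.} A \emph{motif} $P$ is a connected KG together with an ordering $(r_1,\dots,r_k)$ of its relations. As is implicit in the original, a motif has at least one fact and each of its relations labels a fact.\footnote{The original proof relies on this when it splits the lift of a disjoint union. A one-node motif without relations would affect no encoding, and so would refute the theorem for $\F=\emptyset$.} We write $P$ for the underlying KG as well. The set of \emph{matches} of $P$ in $G$ is
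\[
\Eval(P,G)=\{(\phi(r_1),\dots,\phi(r_k)) \mid (\pi,\phi)\text{ is a homomorphism from $P$ to $G$}\}.
\]
Since $P$ is connected, its image in a node-disjoint union lies inside one part. Hence
\begin{equation}\label{eq:union}
\Eval(P,G_1\sqcup G_2)=\Eval(P,G_1)\cup\Eval(P,G_2).
\end{equation}

\section{The $\Motif$ framework}

Fix a set $\F$ of motifs. A model encodes the links of a KG $G=(V,E,R)$ in three steps.

\paragraph{Lift.} The hypergraph $\Lift_\F(G)$ has node set $R$. It has a hyperedge $P(s_1,\dots,s_k)$ for each $P\in\F$ and each $(s_1,\dots,s_k)\in\Eval(P,G)$.

\paragraph{Relation encoder.} For $q,r\in R$, let $\vh^{(0)}_{r|q}$ be the all-ones vector if $r=q$, and zero otherwise. For $0\le t<T$, put
\[
\vh^{(t+1)}_{r|q}=\up_1\bigl(\vh^{(t)}_{r|q},\agg_1(M)\bigr).
\]
The multiset $M$ has one message $\msg_P\bigl(\{(\vh^{(t)}_{s_j|q},j)\mid j\ne i\}\bigr)$ for each hyperedge $P(s_1,\dots,s_k)$ and each position $i$ with $s_i=r$.

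\paragraph{Entity encoder.} For $u,v\in V$, let $\vh^{(0)}_{v|u,q}$ be $\vh^{(T)}_{q|q}$ if $v=u$, and zero otherwise. For $0\le\ell<L$, put
\[
\vh^{(\ell+1)}_{v|u,q}=\up_2\bigl(\vh^{(\ell)}_{v|u,q},\agg_2(N)\bigr).
\]
The multiset $N$ has one message $\msg\bigl(\vh^{(\ell)}_{w|u,q},\vh^{(T)}_{r|q}\bigr)$ for each fact $r(w,v)$. The \emph{encoding} of the link $q(u,v)$ is $\vh^{(L)}_{v|u,q}$.

\medskip
An \emph{instance} of $\Motif(\F)$ is a choice of $T$, $L$, the dimensions, and differentiable update, aggregation and message functions for each layer.

\paragraph{Remark.} These two initializations are the ones under which the original theorem is proved \citep[Appendix~C]{huang2025}. Some such restriction is needed, since an arbitrary initialization could separate any two links without using motifs at all.

\section{Expressive power}

Motif sets are compared through the pairs of links that they can tell apart.

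\begin{definition}
A motif set $\F$ \emph{separates} two links of a KG if some instance of $\Motif(\F)$ gives them different encodings. We say that $\F$ \emph{refines} $\F'$, and write $\F\preceq\F'$, if in every KG any two links separated by $\F'$ are also separated by $\F$.
\end{definition}

We use only the following consequence of refinement.

\begin{lemma}[Counting lemma]\label{lem:count}
Let $\F\preceq\F'$, and let $A$ and $B$ be KGs with the same set of relations. If $\Eval(P,A)=\Eval(P,B)$ for all $P\in\F$, then $|\Eval(P',A)|=|\Eval(P',B)|$ for all $P'\in\F'$.
\end{lemma}

The proof places $A$ beside a copy of $B$ with renamed relations. By symmetry, $\F$ cannot tell a relation from its copy at an isolated node, so $\F'$ cannot either. But $\F'$ can count how often a relation occurs in the matches of $P'$.

\subsection{When can one set of motifs replace another?}

A KG $C$ is a \emph{relation-preserving core} if all relation-preserving homomorphisms $C\to C$ are onto. The next fact, Proposition~6.3 of \citet{huang2025}, is needed to state the theorem. We include its standard proof.

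\begin{proposition}\label{prop:core}
Each KG $G$ has relation-preserving homomorphisms to and from some relation-preserving core $C$, and this determines $C$ up to isomorphism.
\end{proposition}

We call $C$ the \emph{core} of $G$. A homomorphism $P\to P'$ is \emph{core-onto} if its image is isomorphic to the core of $P'$, and $P\conto P'$ means that there is one. A motif is \emph{trivial} if its core is a single fact $r(u,v)$ with $u\neq v$.

\begin{theorem}[\citealp{huang2025}, Theorem~6.4]\label{thm:main}
If $\F\preceq\F'$, then each non-trivial $P'\in\F'$ satisfies $P\conto P'$ for some $P\in\F$.
\end{theorem}

The proof compares the core $C$ of $P'$ with its \emph{deck} $D$, the node-disjoint union of the graphs obtained from $C$ by deleting one fact. The motif $P'$ has fewer matches in $D$ than in $C$. By Lemma~\ref{lem:count}, some $P\in\F$ also loses a match, and a lost match must use every fact of $C$.

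This argument covers trivial motifs too. Non-triviality matters only if one forbids KGs with unused relations, and Appendix~\ref{app:strict} shows that the proof also works under that convention.

\subsection{Consequences for the choice of motifs}

\paragraph{Paths and stars.} A motif whose $m$ facts carry $m$ different relations is its own core, since any relation-preserving image of it still has $m$ facts. By Theorem~\ref{thm:main}, for $m\geq 2$ such a motif adds power to every set of motifs that have fewer than $m$ facts each. This recovers the strict path and star hierarchies of \citet{huang2025}.

\paragraph{A stronger condition.} A core-onto homomorphism may merge both nodes and relations. Applying Lemma~\ref{lem:count} to a different pair of KGs shows that merging relations is enough. For a map $\phi$ defined on the relations of $P$, let $P^\phi$ be the KG obtained by keeping the nodes of $P$ and replacing each relation $r$ by $\phi(r)$.

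\begin{theorem}\label{thm:finite}
Let $\F$ be finite and $\F\preceq\F'$. For each $P'\in\F'$ there are $P\in\F$, a map $\phi$, and relation-preserving homomorphisms $P'\to P^\phi$ and $P^\phi\to P'$.
\end{theorem}

In particular $P^\phi$ and $P'$ have the same core, so $P\conto P'$. The new conclusion is strictly stronger. Consider the motif $\mathsf{PARA}=\{\alpha(x,y),\beta(x,y)\}$ of \citet{geng2023}. \textsc{Ultra}'s motif $\{\alpha(x,y),\beta(x,y')\}$ maps onto it, so the condition of Theorem~\ref{thm:main} is met. However, if $P$ is an oriented tree, then so is $P^\phi$, and a tree has no two facts with the same endpoints. By Theorem~\ref{thm:finite}, $\mathsf{PARA}$ therefore adds power to every finite set of tree-shaped motifs, including that of \textsc{Ultra}.

\subsection{Comparison with the original proof}\label{sec:compare}

Both proofs produce two links that $\F'$ separates and $\F$ does not, unless the required homomorphism exists. We keep three ideas from the second case of the original proof: a graph with two halves that share no relation and have isomorphic $\F$-lifts, the use of hyperedge counts to tell the halves apart, and composition with the core to show that a match is missing. The table shows what changes. Its references are to \citet{huang2025}.

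\begin{center}
\small
\begin{tabular}{p{0.19\linewidth}p{0.41\linewidth}p{0.3\linewidth}}
\toprule
Task & Original proof & This proof\\
\midrule
$\F$ does not separate the links & A two-stage WL test bounds all instances (Proposition~C.1, two inductions); colors are then compared & One automorphism and one induction\\
\addlinespace
$\F'$ separates the links & Some instance simulates the test (Proposition~C.2, two more inductions and cited injective multiset encodings) & One explicit instance with constant messages\\
\addlinespace
Building the graph & Two cases, the second assembled from the images of all motifs of $\F$ (Appendix~D.3) & The core and its deck, independent of $\F$\\
\bottomrule
\end{tabular}
\end{center}

Querying at an isolated node removes the need to analyze the entity encoder. Summing over all relations removes the need to locate a relation at which the halves differ. The deck is defined whether or not any motif of $\F$ maps to $P'$, which removes the case distinction. The WL characterization has other uses in the original paper, such as its comparison of \textsc{Ultra} with $\Motif$, and we do not revisit those.

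\section{Conclusions}

The core-onto condition follows from two elementary properties of $\Motif$: its relation encoders respect the symmetries of the lift, and they can count hyperedges. Lemma~\ref{lem:count} turns these into a statement about matches alone, which yields both the original theorem and a stronger one for finite motif sets. We have not addressed the problem of characterizing refinement exactly.

\appendix

\section{A counting lemma for $\Motif$}\label{app:count}

\textbf{Lemma~\ref{lem:count}.} \emph{Let $\F\preceq\F'$, and let $A$ and $B$ be KGs with the same set $R$ of relations. If $\Eval(P,A)=\Eval(P,B)$ for all $P\in\F$, then $|\Eval(P',A)|=|\Eval(P',B)|$ for all $P'\in\F'$.}

\begin{proof}
Let $B^*$ be a copy of $B$ on new nodes, with each relation $r$ renamed to a new relation $r^*$. Let $G$ be $A\sqcup B^*$ together with an isolated node $z$. By \eqref{eq:union}, every motif $Q$ satisfies
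\begin{equation}\label{eq:split}
\Eval(Q,G)=\Eval(Q,A)\cup\Eval(Q,B)^*,
\end{equation}
where the star is applied to each entry of each tuple.

\emph{Symmetry.} By \eqref{eq:split} and the hypothesis, the map $\sigma$ that exchanges each $r$ with $r^*$ is an automorphism of $\Lift_\F(G)$. Hence every instance of $\Motif(\F)$ satisfies $\vh^{(t)}_{r|q}=\vh^{(t)}_{\sigma r|\sigma q}$ for all relations $q,r$ of $G$, by induction on $t$. Indeed, the initial features depend only on whether $r=q$, and $\sigma$ pairs the occurrences of $r$ in hyperedges with those of $\sigma r$, preserving motifs and positions, so the two multisets of messages agree.

The node $z$ receives no messages. The encoding of $q(z,z)$ is therefore obtained from $\vh^{(T)}_{q|q}$ by applying $x\mapsto\up_2(x,\agg_2(\emptyset))$ in each layer. So for each $q\in R$ the links $q(z,z)$ and $q^*(z,z)$ are not separated by $\F$. As $\F\preceq\F'$, they are not separated by $\F'$ either.

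\emph{Counting.} Let $P'\in\F'$ have $k\geq1$ relations. Take a one-dimensional instance of $\Motif(\F')$ with $T=L=1$, sum aggregation, $\msg_{P'}\equiv1$, all other messages $0$, $\up_1(x,y)=y$ and $\up_2(x,y)=x$. For each relation $s$ of $G$, it encodes $s(z,z)$ by the total number $\deg(s)$ of occurrences of $s$ in the tuples of $\Eval(P',G)$. Thus $\deg(q)=\deg(q^*)$ for all $q\in R$, and \eqref{eq:split} gives
\[
k\,|\Eval(P',A)|=\sum_{q\in R}\deg(q)=\sum_{q\in R}\deg(q^*)=k\,|\Eval(P',B)|.\qedhere
\]
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:core}}

\emph{Each KG $G$ has relation-preserving homomorphisms to and from some relation-preserving core $C$, and this determines $C$ up to isomorphism.}

\begin{proof}
All homomorphisms in this proof are relation-preserving. Choose $f\colon G\to G$ so that $C=f(G)$ has the fewest nodes plus facts. Then $G$ maps to $C$ by $f$, and $C$ maps to $G$ by inclusion. Every $h\colon C\to C$ is onto, since otherwise $h\circ f$ would have a smaller image. If $C'$ is another such core, we obtain homomorphisms $C\to C'$ and $C'\to C$ through $G$. Both composites are onto, so both homomorphisms are onto. By finiteness they are isomorphisms.
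\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{If $\F\preceq\F'$, then each non-trivial $P'\in\F'$ satisfies $P\conto P'$ for some $P\in\F$.}

\begin{proof}
Let $C=(V,E,R)$ be the core of $P'$, with relation-preserving homomorphisms $f\colon P'\to C$ and $g\colon C\to P'$. Since $f\circ g$ is onto and $C$ is finite, $f$ is onto and $g$ is injective. In particular $E\ne\emptyset$, and every node and relation of $C$ occurs in a fact, because this is true of $P'$.

Let $D$ be the union of node-disjoint copies of the KGs $(V,E\setminus\{e\},R)$, one for each $e\in E$. By \eqref{eq:union}, the matches of a motif $Q$ in $D$ are exactly those given by homomorphisms $Q\to C$ whose image misses a fact. Hence
\begin{equation}\label{eq:deck}
\Eval(Q,D)\subseteq\Eval(Q,C).
\end{equation}

For $Q=P'$ the inclusion is strict, because the match given by $f$ is lost. Indeed, any $f'\colon P'\to C$ that gives this match agrees with $f$ on relations. Then $f'\circ g$ is relation-preserving, hence onto, so $f'$ misses no fact.

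By Lemma~\ref{lem:count}, the inclusion \eqref{eq:deck} is then strict for some $P\in\F$. So some homomorphism $h\colon P\to C$ misses no fact, and is therefore onto. The image of $g\circ h\colon P\to P'$ is $g(C)$, which is isomorphic to $C$. Thus $P\conto P'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{Let $\F$ be finite and $\F\preceq\F'$. For each $P'\in\F'$ there are $P\in\F$, a map $\phi$, and relation-preserving homomorphisms $P'\to P^\phi$ and $P^\phi\to P'$.}

\begin{proof}
Let $A$ be the KG underlying $P'$, with relation set $R$. Build a KG $B$ with relation set $R$ from node-disjoint copies of $P^\phi$, one for each $P\in\F$ and each homomorphism $(\pi,\phi)\colon P\to A$. It is finite because $\F$ is.

Each copy maps to $A$ by $(\pi,\mathrm{id})$, so $\Eval(Q,B)\subseteq\Eval(Q,A)$ for every motif $Q$. Equality holds for each $P\in\F$, because $(\mathrm{id},\phi)$ maps $P$ to $P^\phi$. By Lemma~\ref{lem:count}, equality holds for $P'$ as well. In particular, the match of $P'$ given by the identity of $A$ occurs in $B$. By \eqref{eq:union}, $P'$ then maps to one of the $P^\phi$ by a homomorphism that fixes every relation. This $P^\phi$ has relation set $R$, so that homomorphism and $(\pi,\mathrm{id})\colon P^\phi\to P'$ are both relation-preserving.
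\end{proof}

\section{On isolated nodes and unused relations}\label{app:strict}

The definitions allow isolated nodes, unused relations and links $q(z,z)$, so the proof above is complete as it stands. It does not depend on these features. Suppose that refinement is assumed only for KGs in which every node and relation occurs in a fact, and only for links that are facts with distinct endpoints. Let $P'\in\F'$ be non-trivial, and keep the notation of Appendix~\ref{app:main}.

Let $I$ consist of node-disjoint facts $q(a_q,b_q)$ on new nodes $a_q\ne b_q$, one for each $q\in R$. Delete the isolated nodes of $D$, and put $A=C\sqcup I$ and $B=D\sqcup I$. Since $I$ maps to $C$ with all relations fixed, every motif $Q$ satisfies
\[
\Eval(Q,D)\subseteq\Eval(Q,B)\subseteq\Eval(Q,A)=\Eval(Q,C).
\]
The match given by $f$ is still absent from $B$. Otherwise $P'$ would have a relation-preserving homomorphism to a single fact of $I$. That fact maps back to $P'$, so it would be the core, and $P'$ would be trivial.

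Now run the proof of Lemma~\ref{lem:count} on $A$ and $B$ without adding $z$. In place of $q(z,z)$ and $q^*(z,z)$, use the fact $q(a_q,b_q)$ of $A$ and its counterpart in $B^*$. Each of these facts is a whole connected component, so their encodings are the same function of $\vh^{(T)}_{q|q}$ and $\vh^{(T)}_{q^*|q^*}$, respectively. The symmetry step therefore goes through. In the counting step, take $\msg(x,y)=y$ and $\up_2(x,y)=y$ in the entity encoder, so that the two encodings are $\deg(q)$ and $\deg(q^*)$. We obtain $P\in\F$ with $\Eval(P,B)\ne\Eval(P,A)$. Then \eqref{eq:deck} is strict for $P$, and the proof ends as before.

\end{document}
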